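\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ex}{\mathbb{E}_{s_0}}
\newcommand{\ep}{\mathbb{E}^{\Pi}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}

\title[A dispersion coefficient that may vanish]{Non-parametric Bayesian estimation of a dispersion coefficient that may vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Bayesian estimation of the dispersion coefficient of a linear stochastic differential equation without a positive lower bound on it. If the true coefficient vanishes on an interval, however short, the posterior for the squared exponential Gaussian prior diverges to infinity on a set where the truth is non-zero. Its shape is given by an extremal problem for logarithmic potentials. In contrast, integrated Brownian motion priors attain the minimax rate uniformly over H\"older balls, whatever the zeros and sign changes of the truth, and contract faster near the zeros.
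\end{abstract}


\maketitle

\section{Introduction}
\label{intro}

Let $W$ be a Brownian motion, and let the solution of
\begin{equation}
\label{sde}
dX_t=s(t)\,dW_t,\quad X_0=0,\quad t\in[0,1],
\end{equation}
be observed at the times $i/n$, $i=1,\ldots,n$. The deterministic function $s$ is the dispersion coefficient, and its true value is denoted by $s_0$. We call the intervals $I_i=[(i-1)/n,i/n]$ cells, and put
\[
Z_i=\sqrt n\,(X_{i/n}-X_{(i-1)/n}),\qquad \sigma_i(s)=\Big(n\int_{I_i}s^2(t)\,dt\Big)^{1/2}.
\]
The $Z_i$ are independent centred normal variables with standard deviations $\sigma_i(s)$. The likelihood, up to a constant factor, and the posterior for a prior $\Pi_n$ are thus
\begin{equation}
\label{post}
L_n(s)=\prod_{i=1}^n\frac{1}{\sigma_i(s)}\exp\Big(-\frac{Z_i^2}{2\sigma_i^2(s)}\Big),\qquad
\Pi_n(A\mid Z)=\frac{\int_AL_n\,d\Pi_n}{\int L_n\,d\Pi_n}.
\end{equation}
Only $|s_0|$ is identifiable, so we compare $|s|$ with $|s_0|$.

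Posterior consistency in this model is due to \cite{gs14a}. For Lipschitz coefficients, \cite{gs14b} obtained the $L_2$-contraction rate $n^{-1/3}\log n$ under a lower bound on the prior mass of a uniform ball around $s_0$. \cite{gmss} reached the minimax rate for H\"older exponents up to one with histogram priors. For the frequentist theory see \cite{hoffmann97}. The three Bayesian papers all assume that $s_0\geq\kappa$ for some $\kappa>0$, and Remark 1 of \cite{gs14b} presents this as a convenience in handling the likelihood. We ask what the posterior does when the assumption fails, for instance because the noise in \eqref{sde} is switched off for a while.

The answer depends drastically on the prior. On an interval where $s_0=0$, each observation contributes a factor $1/\sigma_i(s)$ to the likelihood, so there is an unbounded reward for making $s$ small there. Making $s$ too large elsewhere is penalised only on the same logarithmic scale. A prior on analytic functions links the two regions, and we prove that the posterior always accepts the penalty in order to collect the reward: it explodes where $s_0\neq0$. For integrated Brownian motion priors we prove that the influence of a zero stays local, and that nothing is lost in the rate.

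Section \ref{result} contains the statements, and Section \ref{discussion} compares them with earlier work. Sections \ref{proof1} and \ref{proof2} give the proofs, with the technical lemmas collected in the Appendix.

We write $\lambda$ for Lebesgue measure on $[0,1]$, $\|\cdot\|_p$ for the norm of $L_p(\lambda)$, and $|J|$ for the length of an interval $J$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from one occurrence to the next. The relation $a\lesssim b$ means $a\leq Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Main theorems}
\label{result}

We begin with two priors on analytic functions. Each comes with an effective degree $d_n$.

\begin{defin}
\label{priors}
Fix $\alpha>0$ and $0<\zeta<1$.
\begin{enumerate}
\item[(S)] The squared exponential prior is the law of the centred Gaussian process with covariance $e^{-\alpha^2(t-v)^2/2}$, that is, of
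\[
s(t)=e^{-\alpha^2t^2/2}\sum_{l\geq0}\theta_l\frac{(\alpha t)^l}{\sqrt{l!}}
\]
with independent standard normal $\theta_l$. Here $d_n=\log n/\log\log n$.
\item[(P)] The polynomial prior is the law of $s(t)=\sum_{l=0}^{d_n}\theta_l\mathsf T_l(2t-1)$, where $d_n=\lfloor n^\zeta\rfloor$, the $\mathsf T_l$ are the Chebyshev polynomials, and the $\theta_l$ are independent with a fixed Student distribution.
\end{enumerate}
\end{defin}

\begin{assump}
\label{standing}
Assume that
\begin{enumerate}[(a)]
\item $s_0$ is continuous and not identically zero, and it vanishes on some interval of positive length;
\item the $n$th sample is generated by \eqref{sde} with coefficient $(s_0^2+\kappa_n^2)^{1/2}$, where $\kappa_n\geq0$ and $\kappa_n^{1/d_n}\to0$.
\end{enumerate}
\end{assump}

The basic case is $\kappa_n=0$. We write $G=\{t:s_0(t)\neq0\}$ and let $E$ be the closure of $G$.

\begin{defin}
\label{extremal}
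For $t\in[0,1]$ and $z\in\mathbb C$ put $\phi(t,z)=\log(|t-z|/\sqrt{1+|z|^2})$, and put $\phi(t,\infty)=0$. Let $\U$ be the set of functions
\[
u(t)=u^0+\int\phi(t,z)\,\mu(dz),\quad t\in[0,1],
\]
where $u^0\in\mathbb R$ and $\mu$ is a probability measure on the Riemann sphere. Call $u\in\U$ admissible if $u\geq0$ on $E$. Let $\Lambda$ be the infimum of $\int u\,d\lambda$ over admissible $u$, and let $\U_*$ be the set of minimisers.
\end{defin}

Note that $d^{-1}\log|P|\in\U$ for every non-zero complex polynomial $P$ of degree at most $d$.

\begin{thm}
\label{thm1}
Let Assumption \ref{standing} hold, and let the prior be (S) or (P). Then $\U_*$ is non-empty, and the following limits hold in probability.
\begin{enumerate}[(i)]
\item For every $\epsilon>0$,
\[
\Pi_n\Big(\inf_{u\in\U_*}\big\|d_n^{-1}\log|s|-u\big\|_1>\epsilon\;\Big|\;Z\Big)\to0.
\]
\item There is an $\eta>0$, depending only on $G$, such that
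\[
\Pi_n\Big(\lambda\{t\in G:|s(t)|>e^{\eta d_n}\}>\eta\;\Big|\;Z\Big)\to1.
\]
\end{enumerate}
In particular, the posterior is inconsistent in every $L_p$ and in measure.
\end{thm}

\begin{rem}
Suppose that $E=[t_1,1]$ with $t_1>1/2$. Then $\U_*$ consists of the single function
\[
u_*(t)=\log\frac{|t-z_*|}{t_1-z_*},\quad\text{where } z_*\in(0,t_1)\text{ solves }\log\frac{1-z}{z}=\frac1{t_1-z}.
\]
Thus $|s|$ explodes throughout the interior of the support of $s_0$, with a logarithmic profile that does not depend on the values of $s_0$. To verify this, put $F(z)=\int\log|t-z|\,\lambda(dt)-\log|t_1-z|$. Every admissible $u$ satisfies $\int u\,d\lambda\geq\int u\,d\lambda-u(t_1)=\int F\,d\mu$. The function $F$ is harmonic and non-constant off $[0,1]$, including at infinity. It is strictly convex on $[0,t_1)$, and $F(z)>F(1-z)$ for $z\in[t_1,1]$. Hence $z_*$ is its unique minimiser, and the lower bound $F(z_*)$ is attained only by $u_*$. \qed
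\end{rem}

\begin{rem}
Exactly vanishing increments are not needed: for (S) one may take $\kappa_n=n^{-\epsilon}$ with any $\epsilon>0$. Nor is the failure caused by a shortage of prior mass near $s_0$. Let $s_0$ be Lipschitz and $\widetilde\varepsilon_n=n^{-1/3}\log n$. By Jackson's theorem, the prior (P) with $\zeta=1/3$ gives the ball $\{\|s-s_0\|_\infty<\widetilde\varepsilon_n\}$ mass at least $e^{-Cd_n\log n}\geq e^{-n\widetilde\varepsilon_n^2}$. This is the amount required in \cite{gs14b}, although (P), unlike the priors there, does not live on a bounded class. \qed
\end{rem}

The next result shows that the zeros are responsible for Theorem \ref{thm1}, and that in $L_2$ a single zero can already do harm.

\begin{prop}
\label{prop1}
Let the prior be (S) or (P), and let the data be generated by $s_0$.
\begin{enumerate}[(i)]
\item If $s_0$ is continuous and $\int\log|s_0|\,d\lambda>-\infty$, then for every $\epsilon>0$,
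\[
\ex\Pi_n\big(\lambda\{\big||s|-|s_0|\big|>\epsilon\}>\epsilon\mid Z\big)\to0.
\]
\item For every $t_0\in[0,1]$ there is an $s_0\in C^\infty[0,1]$, strictly positive except at $t_0$, such that $\limsup_n\ex\Pi_n(\|s\|_2>R\mid Z)=1$ for all $R$.
\end{enumerate}
\end{prop}

We now turn to priors that tolerate arbitrary zeros.

\begin{defin}
\label{ibm}
Fix an integer $m\geq1$, a number $\beta\in[m-1/2,m]$ and $M>0$. Let $\mathcal X^\beta$ consist of all real $s\in C^{m-1}[0,1]$ with $\|s^{(l)}\|_\infty\leq M$ for $0\leq l<m$ and
\[
|s^{(m-1)}(t)-s^{(m-1)}(v)|\leq M|t-v|^{\beta-m+1}.
\]
Put $h_n=n^{-1/(2\beta+1)}$, $\varepsilon_n=h_n^\beta$ and $\tau_n=h_n^{\beta-m+1/2}$. The prior (I) is the law of
\[
s(t)=\sum_{l<m}\theta_l\frac{t^l}{l!}+\tau_n\int_0^t\frac{(t-v)^{m-1}}{(m-1)!}\,dW'_v,
\]
where the Brownian motion $W'$ and the standard normal variables $\theta_l$ are independent.
\end{defin}

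For $s_0\in\mathcal X^\beta$ define a local bandwidth and a local rate by
\[
H(t)=\frac{\log n}{n}\vee\max_{0\leq l<m}\big(h_n^m|s_0^{(l)}(t)|\big)^{1/(m-l)},\qquad r_n(t)=\tau_nH(t)^{m-1/2}.
\]
We always have $H(t)\lesssim h_n$ and $r_n(t)\lesssim\varepsilon_n=n^{-\beta/(2\beta+1)}$.

\begin{thm}
\label{thm2}
Let the prior be (I). For every $1\leq p<\infty$ and every $M_n\to\infty$,
\begin{equation}
\label{global}
\sup_{s_0\in\mathcal X^\beta}\ex\Pi_n\big(\big\||s|-|s_0|\big\|_p>M_n\varepsilon_n\mid Z\big)\to0.
\end{equation}
Moreover, there is a constant $C$ such that
\begin{equation}
\label{local}
\sup_{s_0\in\mathcal X^\beta}\ex\Pi_n\Big(\sup_{t\in[0,1]}\frac{\big||s(t)|-|s_0(t)|\big|}{r_n(t)}>(\log n)^C\;\Big|\;Z\Big)\to0.
\end{equation}
\end{thm}

\begin{rem}
\label{rates}
For $m=\beta=1$, \eqref{global} gives the rate $n^{-1/3}$ on the class of \cite{gs14b} with its lower bound removed. For $\beta=m-1/2$ the prior does not depend on $n$. In that case $r_n(t)$ eventually equals $(s_0^2(t)/n)^{\beta/(2\beta+1)}$ where $s_0(t)\neq0$. It is of order $n^{-\beta/(2\beta-1)}$ at a simple zero if $m\geq2$, and it equals $(\log n/n)^\beta$ in the interior of the zero set. \qed
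\end{rem}

\section{Discussion}
\label{discussion}

The rate in \eqref{global} has no logarithmic factor and is the minimax rate already for coefficients bounded away from zero; see \cite{hoffmann97} and Remark 4 of \cite{gmss}. The prior (I) is of the type studied by \cite{vz07,vz08}. Their general theory has been applied to variance and covariance functions by \cite{hu10} and \cite{lan20}. It rests on the prior mass of Kullback--Leibler neighbourhoods, and so cannot give Theorem \ref{thm2}: if $s_0$ vanishes on a cell, its divergence from almost every prior draw is infinite.

The closest result on local rates that we know is frequentist. In a white noise model with logarithmic link, \cite{ray16} obtain rates of the form $(f^2(t)/n)^{\beta/(2\beta+1)}$, with matching lower bounds up to subpolynomial factors. They consider non-negative $f$ that satisfy a flatness condition near their zeros. Remark \ref{rates} shows that a fixed Gaussian prior finds this form of rate by itself, and Theorem \ref{thm2} needs no flatness.

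Gaussian priors on the square root of a variance are in practical use. The square of (S) is the simplest generalised Wishart process of \cite{wilson11}. The squared exponential prior is known to give slow rates for non-analytic regression functions \citep{vz11}, and its analyticity leads to overconfidence \citep{karvonen26}. Inconsistent posteriors for natural priors are also known, see \cite{diaconis86} and, for a variance parameter, \cite{finocchio20}. We are not aware of an earlier result in which zeros of a variance function make the posterior diverge elsewhere, or of an earlier description of such a posterior by a potential problem.

The proof of Theorem \ref{thm1} uses duality and classical potential theory \citep{saff97}. Proposition \ref{prop1} uses the testing argument of \cite{schwartz65} and a category argument in the spirit of \cite{freedman65}. The proof of Theorem \ref{thm2} borrows Peierls' contour argument from statistical mechanics and applies it to a Whitney-type partition adapted to $s_0$.

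Some cases are not covered. Theorem \ref{thm1} concerns a fixed length scale in (S), and says nothing about a rescaled or random one. Theorem \ref{thm2} includes all integer and half-integer smoothness levels, but not $m-1<\beta<m-1/2$.

\section{Proofs of Theorem \ref{thm1} and Proposition \ref{prop1}}
\label{proof1}

Write $d=d_n$. Let $f=s$ for (P) and $f(z)=\sum_l\theta_l(\alpha z)^l/\sqrt{l!}$ for (S), so that $|f|\asymp|s|$ on $[0,1]$. The kernel $\phi$ is upper semicontinuous and bounded above by $\log\sqrt2$. The map $z\mapsto\phi(\cdot,z)$ is continuous from the sphere to $L_1(\lambda)$. In particular,
\begin{equation}
\label{cartan}
\max_{[0,1]}u-C\leq u^0\leq\int u\,d\lambda+C\quad\text{for all }u\in\U.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma \ref{lemext}, the set $\U_*$ is non-empty and compact in $L_1$, and $-\infty<\Lambda<0$. Write $Z_i=(\sigma_i^2(s_0)+\kappa_n^2)^{1/2}\xi_i$ with independent standard normal $\xi_i$. By Kolmogorov's inequality there is a deterministic sequence $\delta_n\to0$ such that, with probability tending to one,
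\begin{equation}
\label{data}
\sum_i\xi_i^2\leq2n,\qquad\Big|\frac1n\sum_{i:I_i\subset I}Z_i^2-\int_Is_0^2\,d\lambda\Big|\leq\delta_n\quad\text{for all intervals }I.
\end{equation}
The estimates below hold for large $n$, uniformly over data satisfying \eqref{data}.

\emph{Step 1: the denominator.} Fix a small $\epsilon>0$ and take the polynomial $q$ from Lemma \ref{lemext}(b). Let $p=q^j$ with $j=\lfloor(1-\epsilon)d/\deg q\rfloor$. Then $e^{-Cd}\leq p\leq e^{Cd}$ on $[0,1]$ and $p\geq1$ on $E$. Also, $\log p$ oscillates by $O(d/n)$ on each cell. On the set $V=\{\|f-p\|_\infty\leq\frac12\min p\}$ we have $s\asymp p$, and hence
\[
\sum_i\log\sigma_i(s)\leq nj\int\log q\,d\lambda+O(n)\leq(1-\epsilon)(\Lambda+\epsilon)nd+O(n).
\]
Furthermore, $Z_i^2/\sigma_i^2(s)\lesssim\xi_i^2$ on $V$. If $I_i$ meets $E$, this holds because $\sigma_i(s)\geq c$. Otherwise it holds because $\kappa_ne^{Cd}\to0$.

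The set $V$ contains all $s$ whose coefficients $\theta_l$ lie within $e^{-C'd}$ of the coefficients $\theta_l^*$ of $p$ for $l\leq d$ and, in case (S), satisfy $|\theta_l|\leq l$ for $l>d$. For (P) we have $|\theta_l^*|\leq2\|p\|_\infty$, so $\Pi_n(V)\geq e^{-Cd^2}$. For (S), the monomial coefficients of $p$ are at most $e^{Cd}$ in modulus. Since $d\log d\leq\log n$, it follows that
\[
\sum_l(\theta_l^*)^2\leq e^{Cd}d^{(1-\epsilon)d}\leq n^{1-\epsilon+o(1)},
\]
and so $\Pi_n(V)\geq e^{-n}$. In both cases $\log\Pi_n(V)=o(nd)$. As $\epsilon$ was arbitrary,
\begin{equation}
\label{den}
\log\int L_n\,d\Pi_n\geq(|\Lambda|-o(1))\,nd.
\end{equation}

\emph{Step 2: reduction to polynomials.} By Jensen's inequality on each cell,
\begin{equation}
\label{basic}
\frac1n\log L_n(s)\leq-\int\log|s|\,d\lambda-\frac1{2n}\sum_i\frac{Z_i^2}{\sigma_i^2(s)}.
\end{equation}
We claim that there are sets $\Omega_n$ and numbers $d'=(1+o(1))d$ with two properties. First, $\int_{\Omega_n^c}L_n\,d\Pi_n\leq1$. Second, for every $s\in\Omega_n$ with $L_n(s)\geq1$ there is a $u_s\in\U$ such that
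\begin{equation}
\label{reduce}
\log|s|=d'u_s+o(d),\quad\text{uniformly on $[0,1]$ and in $s$}.
\end{equation}
For (P) this is trivial. For (S), let $\Theta=1+\sup_l|\theta_l|/(1+l)$. Then $\Pi_n(\Theta>y)\leq Ce^{-cy^2}$, and $|f(z)|\leq C\Theta e^{\alpha^2|z|^2}$ by the Cauchy--Schwarz inequality. Put $\ell=\log\|s\|_\infty$, and let $t_0$ maximise $|f|$ on $[0,1]$. Apply Lemma \ref{lementire} with $r=2$ and $\rho=4$, for which $A\leq C+\log\Theta-\ell$. Together with \eqref{cartan} this gives $\int\log|s|\,d\lambda\geq\ell-C(1+A)$. Therefore
\begin{equation}
\label{crude}
\frac1n\log L_n(s)\leq C+C\log\Theta-C'\ell-\frac{e^{-2\ell}}{2n}\sum_iZ_i^2.
\end{equation}
Maximising over $\ell$ shows that $L_n(s)\leq(C\Theta)^{Cn}$. Thus $\Omega_n=\{\Theta\leq\sqrt n\log n\}$ has the first property.

If $s\in\Omega_n$ and $L_n(s)\geq1$, then \eqref{crude} forces $\ell\geq-\log\log n$. Apply Lemma \ref{lementire} again, now with $\rho=\sqrt d$ and $r=(\log\log n)^2$. This time $A\leq(\frac12+o(1))\log n$ and $\log(\rho/r)=(\frac12+o(1))\log\log n$. So the polynomial has degree at most $(1+o(1))d$, and the error is $O(\log n/r)=o(d)$. This proves \eqref{reduce}.

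\emph{Step 3: the numerator.} Fix $\epsilon>0$, and let $A_n$ be the set in (i). We show that, for some $\delta>0$ and all large $n$,
\begin{equation}
\label{num}
\sup_{s\in A_n\cap\Omega_n}\log L_n(s)\leq(|\Lambda|-\delta)nd.
\end{equation}
Suppose not. Then, along a subsequence, there are data satisfying \eqref{data} and functions $s_n\in A_n\cap\Omega_n$ with $\log L_n(s_n)\geq(|\Lambda|-o(1))nd$. Put $u_n=u_{s_n}$, and let $I\subset G$ be a closed interval of positive length. By \eqref{data}, \eqref{basic} and \eqref{reduce}, there is a $c_I>0$ with
\[
\int u_n\,d\lambda+\frac{c_I}{d'}\exp\Big(-2d'\big(\max_Iu_n+o(1)\big)\Big)\leq\Lambda+o(1).
\]
This gives $\limsup\int u_n\,d\lambda\leq\Lambda$. Since $\int u_n\,d\lambda\geq\max_Iu_n-C$, it also gives $\liminf\max_Iu_n\geq0$. By Lemma \ref{lemcomp}, a subsequence of $u_n$ converges in $L_1$ to an admissible function, which must belong to $\U_*$. In view of \eqref{reduce}, this contradicts $s_n\in A_n$. Statement (i) follows from \eqref{den}, \eqref{num} and the first property of $\Omega_n$.

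\emph{Step 4: explosion.} The functional $u\mapsto\int_G(u^+\wedge1)\,d\lambda$ is $1$-Lipschitz on $L_1$. By Lemma \ref{lemext}(c) it is positive on the compact set $\U_*$. Call its minimum there $4\eta$. Any function $v$ within distance $\eta$ of $\U_*$ has $\int_G(v^+\wedge1)\,d\lambda\geq3\eta$, and so $\lambda\{t\in G:v(t)>\eta\}\geq2\eta$. Hence (i) implies (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
(i) Fix $\delta>0$. By the Weierstrass theorem, the set $\{|s_0|\leq s\leq|s_0|+\delta\}$ has prior mass at least $c$ for (S) and at least $e^{-Cd\log n}$ for (P). On this set, by Jensen's inequality,
\[
\frac{L_n(s)}{L_n(s_0)}\geq\prod_i\Big(1+\frac{\delta}{\sigma_i(s_0)}\Big)^{-1}\geq\exp\Big(-n\int\log\Big(1+\frac\delta{|s_0|}\Big)d\lambda\Big).
\]
The integral tends to zero with $\delta$. Hence $\int L_n/L_n(s_0)\,d\Pi_n\geq e^{-o(n)}$ for all data. By the usual argument of \cite{schwartz65}, it remains to find tests with exponentially small errors against the alternatives, outside a set of exponentially small prior mass.

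We may assume that $\epsilon<1$. The function $|s|\wedge(\|s_0\|_\infty+1)$ has total variation $O(d)$ for (P). For (S) its total variation is at most $C\Theta$, and $\Theta\leq n^{2/3}$ outside a set of prior mass $Ce^{-cn^{4/3}}$. Form groups of $N$ consecutive cells, with $N$ fixed. On all but $o(n)$ groups, both this function and $|s_0|$ oscillate by less than $\epsilon/8$. Let $v$ be the value of $|s_0|$ at the left end of a group. If $\lambda\{||s|-|s_0||>\epsilon\}>\epsilon$, then in at least a fraction $3\epsilon/4$ of the groups the $\sigma_i(s)$ are either all above $v+3\epsilon/4$ or all below $v-3\epsilon/4$.

Flag a group if the root mean square of its $Z_i$ differs from $v$ by more than $\epsilon/2$. For large $N$ and $n$, each of the groups just described is flagged with probability at least $2/3$ under $s$. Under $s_0$, every group is flagged with probability at most $\epsilon/8$. Reject if more than a fraction $\epsilon/4$ of the groups are flagged. By Hoeffding's inequality, both errors are at most $e^{-cn}$.

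(ii) Fix $n$. Locally uniformly in $Z\neq0$, the likelihood is dominated by a prior-integrable function. This follows from \eqref{crude} for (S), and from \eqref{cartan} and \eqref{basic} for (P). So $\Pi_n(A\mid Z)$ is continuous in $Z\neq0$, and $\ex\Pi_n(A\mid Z)$ is continuous in $s_0\neq0$ for the uniform norm.

Let $\mathcal F$ be the set of non-negative functions in $C^\infty[0,1]$ that vanish to infinite order at $t_0$. It is a complete metric space in the $C^\infty$ topology. The sets
\[
O_j=\{s_0\in\mathcal F\setminus\{0\}:\ \ex\Pi_n(\|s\|_2>j\mid Z)>1-1/j\text{ for some }n\geq j\}
\]
are open. By Theorem \ref{thm1} they contain every non-zero element that vanishes near $t_0$, so they are dense. The elements that are positive on $\{|t-t_0|\geq1/j\}$ also form an open dense set. By Baire's theorem all these sets have a common point.
\end{proof}

\section{Proof of Theorem \ref{thm2}}
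\label{proof2}

In this section and in Lemmas \ref{lemgeo}--\ref{lemden}, constants depend only on $m,\beta,M$ and $p$, and $n$ is large. Put $\omega=\log n$, $a(h)=\tau_nh^{m-1/2}$ and $b=a(1/n)$. Then
\begin{equation}
\label{scale}
\sqrt{nh}\,a(h)=(h/h_n)^m,\qquad h^\beta\lesssim a(h)\quad\text{for }h\lesssim h_n.
\end{equation}
The \emph{jet} of $s$ at $t$ is $(s(t),\ldots,s^{(m-1)}(t))$. To express it in the \emph{units} of an interval $J$, multiply $s^{(l)}(t)$ by $|J|^l/a(|J|)$. A jet is \emph{$z$-close} if, in the stated units, each coordinate is within $z$ of the corresponding one for $s_0$. Let
\[
\|f\|_J=\max_{l<m}\frac{|J|^l}{a(|J|)}\sup_J|f^{(l)}|.
\]
Let $R_J(f)=\|f-P\|_J$, where $P$ is the Taylor polynomial of $f$ of degree $m-1$ at the left end of $J$. By \eqref{scale}, $R_J(s_0)\leq C$ whenever $|J|\lesssim h_n$.

The prior is invariant under $s\mapsto-s$, and under it the jets form a Markov process. After rescaling to the units of $J$, the process $s-P$ is a standard $(m-1)$-fold integrated Brownian motion independent of the past. In particular, $R_J(s)$ has a fixed law with Gaussian tails. Given the $\sigma$-field $\mathcal G$ generated by the jets at all points $i/n$, the paths on different cells are independent, and
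\begin{equation}
\label{negmom}
\ep\big[b^2/\sigma_i^2(s)\mid\mathcal G\big]\leq C,
\end{equation}
where $\ep$ is prior expectation. Indeed, $\sigma_i(s)/b$ is conditionally the $L_2$-norm of a shift of a fixed centred Gaussian bridge. Anderson's inequality removes the shift, and the covariance of the bridge has at least three positive eigenvalues. By \eqref{negmom} the posterior is defined for all data.

Write $\sigma_{0i}=\sigma_i(s_0)$ and $Z_i=\sigma_{0i}\xi_i$ with independent standard normal $\xi_i$. For a union of cells $J$ put
\[
\LL_J(s)=\prod_{i:I_i\subset J}\frac{\sigma_{0i}\vee b}{\sigma_i(s)}\exp\Big(-\frac{Z_i^2}{2\sigma_i^2(s)}+\frac{\xi_i^2}{2}1_{\{\sigma_{0i}\geq b\}}\Big).
\]
This is proportional to the likelihood of the observations in $J$. It equals the likelihood ratio if $\sigma_{0i}\geq b$ throughout $J$.

Lemma \ref{lemgeo} partitions $[0,1]$ into \emph{blocks} $J_1,\ldots,J_K$, whose lengths are comparable to $H$, and subdivides each block into \emph{pieces}. Let $N_k=n|J_k|$. A block is \emph{short} if $N_k\leq\omega^2$ and \emph{long} otherwise. It is \emph{regular} if $\inf_{J_k}|s_0|\geq h_n^{1/4}$; regular blocks are long. Define the cost $c_k$ to be $N_k$ for short blocks, $1$ for regular blocks, and $\omega$ for the others. Finally, put
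\[
D_k=\|s-s_0\|_{J_k}\wedge\|s+s_0\|_{J_k},\qquad R_k=R_{J_k}(s),
\]
and let $\ep_k$ denote prior expectation given the path up to the left end of $J_k$. Note that
\begin{equation}
\label{toD}
\big||s(t)|-|s_0(t)|\big|\lesssim D_k\,r_n(t)\quad\text{for }t\in J_k.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $T_k$ and $\psi_k$ be as in Lemma \ref{lemblock}, and let $\Gamma$ be a constant to be chosen below. Put $x_k=x$ for regular blocks and $x_k=\omega^x$ for the others. By that lemma, the constant $x=x(\Gamma)\geq2$ can be taken so large that
\begin{equation}
\label{bad}
\ep_k\big[\psi_k1_{\{D_k>x_k\}}\big]\leq e^{-\Gamma c_k}\quad\text{for all }k.
\end{equation}
Call block $k$ \emph{bad} if $D_k>x_k$, and \emph{good} otherwise. For $\J=\{k_1,\ldots,k_2\}$, of cardinality $|\J|$, let $A_\J$ be the event that $\J$ is a maximal run of bad blocks. Call $\J$ \emph{tame} if $k_1>1$ and all blocks in or adjacent to $\J$ are regular.

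\emph{Step 1: the probability of a run.} Let $j\in\J$ and $w\geq0$. Let $A$ be an event determined by the path on $J_j$ such that $\ep_j[\psi_j1_A1_{\{D_j>x_j\}}]\leq e^{-w}$. We claim that
\begin{equation}
\label{run}
\ex\Pi_n(A_\J\cap A\mid Z)\leq4\exp\big(-(|\J|+w)/B\big).
\end{equation}
Here $B$ is a constant if $\J$ is tame and a fixed power of $\omega$ otherwise. The quantities $z,B_1,B_2\geq1$ below are of the same kind, and may depend on $x$.

Let $J=[t_-,t_+]$ be the union of the blocks in $\J$ and of block $k_2+1$, if that exists. We express jets at $t_-$ and $t_+$ in the units of the first and the last piece of $J$, respectively. The neighbours of a maximal run are good. So by Lemma \ref{lemgeo}(a) and (d) there is a $z$ such that $A_\J$ implies the following event $\mathcal E$: at each of the points $t_\pm$ that lies in $(0,1)$, the jet of $s$ or that of $-s$ is $z$-close.

Let $A'$ be the event that $A$ occurs and all blocks in $\J$ are bad. The Markov property gives
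\begin{equation}
\label{ratio}
\Pi_n(A_\J\cap A\mid Z)\leq\Pi_n(A'\mid Z,\mathcal E)=\frac{\int_{A'}\LL_J\,d\mathbb Q}{\int\LL_J\,d\mathbb Q}.
\end{equation}
Here $\mathbb Q$ is obtained by drawing the jet at $t_-$ from a probability measure $\pi$, running the prior process on $J$, and weighting by a function $\chi$ of the jet at $t_+$. These are as follows.
\begin{itemize}
\item If $t_->0$, then $\pi$ is the posterior law of the jet given the observations before $t_-$, conditioned as in $\mathcal E$. It is symmetric, so it gives the $z$-close jets mass at least $1/2$.
\item If $t_-=0$, then $\pi$ is the standard normal law. It gives the $1$-close jets mass at least $n^{-C}$, and we take $z\geq C\omega$.
\item If $t_+<1$, then $\chi$ is proportional to the conditional prior expectation of the likelihood after $t_+$, restricted as in $\mathcal E$. We normalise it to have integral one. It is even, so its integral over the $z$-close jets is at least $1/2$.
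\item If $t_+=1$, then $\chi=1$.
\end{itemize}
Both $\pi$ and $\chi$ depend only on observations outside $J$, on which we now condition. In all cases Lemma \ref{lemden} applies to the denominator in \eqref{ratio}.

Let $T$ be the product of the $T_k$ over the blocks in $J$, and let $\Sigma=\sum_{k\in\J}c_k\geq|\J|$. If block $k_2+1$ exists, then $c_{k_2+1}\leq B_1$ and $\ep_{k_2+1}[\psi_{k_2+1}\chi]\leq e^{B_1}$. The latter bound holds because Lemma \ref{lemblock} controls $\ep[\psi_{k_2+1}\mid\mathcal G]$, and the transition density of the jet over this block is bounded by $C$ in the units of its last piece. Now integrate over the blocks from right to left and use \eqref{bad}. For block $j$, use the geometric mean of the two available bounds. This gives
\[
\ex\Big[T^{-1}\int_{A'}\LL_J\,d\mathbb Q\Big]\leq\exp(B_1-\Gamma\Sigma/2-w/2).
\]
Also $\ex T^{1/2}\leq e^{C(\Sigma+B_1)}$. Apply Markov's inequality to these two expectations, and Lemma \ref{lemden} to the denominator. For every $y\geq0$, with probability at least $1-3e^{-y}$, the ratio in \eqref{ratio} is at most
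\[
\exp\big(-(\Gamma/2-C_0)\Sigma-w/2+B_2(1+y)\big),
\]
where $C_0$ does not depend on $\Gamma$ or $x$. Choose $\Gamma=2C_0+1$, $B=8B_2$ and $y=(|\J|+w)/B$. If $y\geq1$, the last display is at most $e^{-y}$, and \eqref{run} follows. If $y<1$, then \eqref{run} is trivial.

\emph{Step 2: proof of \eqref{local}.} There are at most $n^3$ pairs $(\J,j)$. By Lemma \ref{lemblock} and the Cauchy--Schwarz inequality, $\ep_j[\psi_j1_{\{R_j>y\}}]\leq\omega^{C\omega^2}e^{-cy^2}$. Apply \eqref{run} with $A$ equal to the whole space, to $\{R_j>\omega^{C_1}\}$ and to $\{D_j>\omega^{C_1}\}$. For a large constant $C_1$ we find that, outside a set of expected posterior mass $O(1/n)$:
\begin{itemize}
\item every run of bad blocks has at most $\omega^{C_1}$ blocks;
\item every bad block has $R_j\leq\omega^{C_1}$;
\item every bad block with $N_j\geq\omega^{C_1}$ has $D_j\leq\omega^{C_1}$.
\end{itemize}
Assume these three properties. Since $K\gtrsim1/h_n$, every maximal run has a good neighbour. Starting from a bad block $j$ with $N_j<\omega^{C_1}$, move towards this neighbour. Stop at the first block $k$ that is good or has $N_k\geq\omega^{C_1}$. Then $D_k\leq\omega^C$. Adjacent blocks have comparable lengths, so the blocks from $j$ to $k$ together contain at most $\omega^C$ cells.

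On each of these blocks other than $k$, both $s^{(m-1)}$ and $s_0^{(m-1)}$ oscillate by at most $\omega^Cbn^{m-1}$. Choose the sign that attains $D_k$, and integrate from the nearer end of $J_k$. This gives $|(s\mp s_0)^{(l)}|\leq\omega^Cbn^l$ on $J_j$ for all $l<m$. Hence $\max_jD_j\leq\omega^{C_2}$ for some constant $C_2$, and \eqref{local} follows from \eqref{toD}.

\emph{Step 3: proof of \eqref{global}.} Let $S=\{t\geq h_n^{1/4}:|s_0(t)|\geq2h_n^{1/4}\}$. Where $|s_0(t)|<2h_n^{1/4}$, we have $H(t)\lesssim h_n^{1+1/(4m)}$, and so $r_n(t)\lesssim\varepsilon_nh_n^{1/8}$. Thus, on the event $\max_jD_j\leq\omega^{C_2}$, the complement of $S$ contributes $o(\varepsilon_n^p)$ to $\||s|-|s_0|\|_p^p$.

Now let $J_j$ meet $S$. Since $s_0$ is H\"older continuous of order $1/2$, every $\J\ni j$ with $|\J|\leq ch_n^{-1/2}$ is tame. At most $l$ runs of length $l$ contain $j$, and $N_j\geq n^{1/4}$. Summing \eqref{run} and using Lemma \ref{lemblock}(a), we get
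\[
\ex\Pi_n(D_j>y\mid Z)\leq Ce^{-cy^2}+C/n\quad\text{for }0\leq y\leq\omega^{C_2}.
\]
So the expected posterior mean of $(D_j\wedge\omega^{C_2})^p$ is bounded uniformly in such $j$. Sum over $j$ with weights $|J_j|$, and use \eqref{toD} and Markov's inequality. This proves \eqref{global}.
\end{proof}

\appendix
\section*{Appendix}

In Lemmas \ref{lemcomp} and \ref{lemext}, Assumption \ref{standing}(a) is in force. Lemmas \ref{lemgeo}--\ref{lemden} use the notation of Section \ref{proof2}.

\begin{lemma}
\label{lemcomp}
Let $u_j\in\U$ satisfy $\sup_j\int u_j\,d\lambda<\infty$. Suppose that $\liminf_j\max_Iu_j\geq0$ for every closed interval $I\subset G$ of positive length. Then a subsequence converges in $L_1$ to an admissible function.
\end{lemma}

\begin{proof}
By \eqref{cartan} the constants $u_j^0$ are bounded. Pass to a subsequence along which $u_j^0\to u^0$ and $\mu_j\to\mu$ weakly, and let $u$ be the corresponding element of $\U$. Since $z\mapsto\phi(\cdot,z)$ is a continuous map from a compact space to $L_1$, we have $u_j\to u$ in $L_1$.

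Let $t_j$ maximise $u_j$ on $I$, and let $t_j\to t$ along a further subsequence. The portmanteau theorem, applied to $\delta_{t_j}\otimes\mu_j$ and $\phi$, gives $u(t)\geq\limsup u_j(t_j)\geq0$. The set $\{u\geq0\}$ is closed and meets every $I$, so it contains $E$.
\end{proof}

\begin{lemma}
\label{lemext}
\begin{enumerate}[(a)]
\item The set $\U_*$ is non-empty and compact in $L_1$, and $-\infty<\Lambda<0$.
\item For every $\epsilon>0$ there is a non-constant real polynomial $q$ with $q>0$ on $[0,1]$, $q\geq1$ on $E$, and $\int\log q\,d\lambda\leq(\Lambda+\epsilon)\deg q$.
\item No $u\in\U_*$ vanishes almost everywhere on $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $E$ misses an interval, the Weierstrass theorem gives a positive polynomial $q$ with $q>1$ on $E$ and $\int\log q\,d\lambda<0$. Hence $\Lambda<0$. The remaining assertions follow from Lemma \ref{lemcomp}.

(b) Take $u\in\U_*$. As $\phi(t,\bar z)=\phi(t,z)$, we may assume that $\mu$ lives on the closed upper half-plane together with $\infty$. Translate $\mu$ by $i\delta$ and add $\delta$ to $u^0$. Since $\phi(t,z+i\delta)\geq\phi(t,z)-\delta$ there, the new function is admissible. Its integral tends to $\Lambda$ as $\delta\downarrow0$.

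Put $K_\delta=\{\operatorname{Im}z\geq\delta\}\cup\{\infty\}$. The kernel is continuous on $[0,1]\times K_\delta$. So the new function is a uniform limit of functions in $\U$ whose measures are uniform on finitely many finite points $z_l\in K_\delta$. Adding a small constant makes such a function admissible. It is then of the form $(\log q)/\deg q$ with $q(t)=c\prod_l|t-z_l|^2$.

(c) We first construct a solution of the dual problem. The function
\[
\Phi(t,z)=\int\phi(v,z)\,\lambda(dv)-\phi(t,z)
\]
is continuous on $E\times K_\delta$. For a probability measure $\mu$ on $K_\delta$, the number $\max_{t\in E}\int\Phi(t,z)\,\mu(dz)$ is the integral of an admissible function, so it is at least $\Lambda$. By the minimax theorem for continuous games, there is a probability measure $\nu_\delta$ on $E$ with $\int\Phi(t,z)\,\nu_\delta(dt)\geq\Lambda$ for all $z\in K_\delta$. Let $\nu$ be a weak limit point as $\delta\downarrow0$, and put
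\[
F(z)=\int\log\frac1{|t-z|}\,(\nu-\lambda)(dt),\qquad F(\infty)=0.
\]
Then $F\geq\Lambda$ off the real axis. This extends to real $z$, because $|t-z|\leq|t-z-i\delta|$ and the potential of $\lambda$ is continuous. The function $F$ is lower semicontinuous, and it is harmonic off $[0,1]$. Since $F(\infty)>\Lambda$, the minimum principle shows that the closed set $\{F=\Lambda\}$ lies in $[0,1]$.

Let $u\in\U_*$ have measure $\mu$. By Fubini's theorem,
\[
\int F\,d\mu=\int u\,d\lambda-\int u\,d\nu\leq\Lambda.
\]
Hence $\operatorname{supp}\mu\subset\{F=\Lambda\}\subset[0,1]$. On any open interval disjoint from $\operatorname{supp}\mu$ we therefore have $u''(t)=-\int(t-z)^{-2}\mu(dz)<0$.

Suppose that $u=0$ almost everywhere on $G$. Then no such interval is contained in $G$. So $E\subset\operatorname{supp}\mu$, and $F=\Lambda$ on $E$. In particular $\nu$ has finite logarithmic energy, and
\[
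\iint\log\frac1{|t-v|}\,(\nu-\lambda)(dt)\,(\nu-\lambda)(dv)=\Lambda-\int F\,d\lambda\leq0.
\]
For two compactly supported probability measures of finite energy, the energy of their difference is non-negative, and it vanishes only if they coincide \citep[Lemma I.1.8]{saff97}. Thus $\nu=\lambda$. This is impossible, because $\nu(E)=1>\lambda(E)$.
\end{proof}

\begin{lemma}
\label{lementire}
Let $f$ be entire, $t_0\in[0,1]$, $f(t_0)\neq0$ and $2\leq r<\rho$. Put
\[
A=\log\max_{|z-t_0|\leq\rho}|f(z)|-\log|f(t_0)|.
\]
Then there is a complex polynomial $P$ of degree at most $A/\log(\rho/r)$ such that $|\log|f/P||\leq C(A+\deg P)/r$ on $[0,1]$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
By Jensen's formula, $f$ has at most $A/\log(\rho/r)$ zeros in the disc $|z-t_0|<r$. Let $\mathcal B$ be their Blaschke product for this disc. The function $A+\log|f(t_0)|-\log|f/\mathcal B|$ is harmonic and non-negative in the disc, and it is at most $A$ at $t_0$. By Harnack's inequality it oscillates by at most $CA/r$ on $[0,1]$. The logarithm of the modulus of each denominator in $\mathcal B$ oscillates there by at most $C/r$. Take for $P$ a suitable multiple of the numerator of $\mathcal B$.
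\end{proof}

\begin{lemma}
\label{lemgeo}
Let $s_0\in\mathcal X^\beta$. There is a partition of $[0,1]$ into blocks $J_k$, and of the blocks into pieces $Q$, all of them intervals made up of cells, with the following properties.
\begin{enumerate}[(a)]
\item $|J_k|\asymp H(t)$ for $t\in J_k$, and $\|s_0\|_{J_k}\lesssim\sqrt{N_k}$. Regular blocks have $N_k\geq n^{1/4}$.
\item On a long block, $\|s_0\|_{J_k}\asymp\sqrt{N_k}$, and $\sigma_{0i}\geq b$ for all its cells.
\item Block $k$ has at most $Cc_k$ pieces. Adjacent pieces have comparable lengths. Each piece satisfies $n|Q|\leq C$ or $\inf_Q|s_0|\geq c\sqrt{n|Q|}\,a(|Q|)$.
\item A piece of $J_k$ that contains an endpoint of $J_k$ other than $0$ and $1$ has length at least $c|J_k|/\omega$. All pieces of a regular block have length at least $c|J_k|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By definition, $|s_0^{(l)}(t)|\leq H(t)^{m-l}/h_n^m$ for $l<m$. Taylor's formula and \eqref{scale} give $H(v)\lesssim H(t)\vee|v-t|$ for all $t,v$. Hence, for a small constant $\vartheta>0$, we have $H(v)\asymp H(t)$ on the window
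\[
W_t=\{v\in[0,1]:|v-t|\leq\vartheta H(t)\}.
\]

Suppose that $H(t)>\omega/n$. Then $|s_0^{(l)}(t)|=H(t)^{m-l}/h_n^m$ for some $l<m$. If $\vartheta$ is small enough, $|s_0^{(l)}|$ is at least half this value throughout $W_t$. Let $\mathcal Z$ consist of the endpoints of $W_t$ and the zeros of $s_0,\ldots,s_0^{(l-1)}$ in $W_t$. By Rolle's theorem it has at most $m^2+2$ points. Between consecutive points of $\mathcal Z$, each of these functions is monotone and has constant sign. Integrate $l$ times, each time from the end at which the modulus is smaller. This gives
\begin{equation}
\label{sublevel}
|s_0(v)|\gtrsim\frac{H(t)^{m-l}\operatorname{dist}(v,\mathcal Z)^l}{h_n^m}\geq\frac{H(t)\operatorname{dist}(v,\mathcal Z)^{m-1}}{h_n^m},\quad v\in W_t.
\end{equation}
Since $b=(nh_n)^{-m}$, it follows that $\sigma_{0i}\gtrsim nH(t)\,b$ for the cells in $W_t$.

Next define
\[
\delta(t)=\min_{v\in[0,1]}\Big\{\Big(\frac1n\vee h_n|s_0(v)|^{1/m}\Big)+|t-v|\Big\}.
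\]
This function is $1$-Lipschitz, and $1/n\leq\delta\leq H$. By \eqref{sublevel}, $\delta\gtrsim\operatorname{dist}(\cdot,\mathcal Z)$ on $W_t$, so
\begin{equation}
\label{count}
\int_{W_t}\frac{dv}{\delta(v)}\lesssim\omega.
\end{equation}
If $H(t)=\omega/n$, then \eqref{count} holds trivially.

We construct the blocks from left to right. Let $t$ be the current endpoint. If $1\in W_t$, the last block is $[t,1]$. Otherwise \eqref{count} provides a grid point $t'$ with $\vartheta H(t)/4\leq t'-t\leq\vartheta H(t)/2$ and $\delta(t')\gtrsim H(t)/\omega$, and the next block is $[t,t']$. In this case $1-t'\gtrsim H(t')$. So every block, including the last, has length comparable to $H$ and lies in the window of its left endpoint $t$. For a long block, $H(t)>\omega^2/n$. Together with \eqref{scale}, this proves (b) and the first two assertions of (a).

As $\delta$ is $1$-Lipschitz and $1/n\leq\delta\lesssim|J_k|$ on $J_k$, we can cut each block into pieces with $|Q|\asymp\delta(v)$ for $v\in Q$. To do so, take steps of $\lceil n\delta/4\rceil$ cells, and merge an incomplete last step with the preceding one, if there is one. The number of pieces is at most $N_k$, and by \eqref{count} it is at most $C\omega$. The last assertion of (c) follows from \eqref{scale} and $\delta(v)\leq n^{-1}\vee h_n|s_0(v)|^{1/m}$. The first assertion of (d) follows from the choice of $t'$.

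Finally, let $t$ lie in a regular block. Then $H(t)=h_n|s_0(t)|^{1/m}\geq h_n^{5/4}\geq n^{-5/8}$. Since $s_0$ is H\"older continuous of order $1/2$, we have $|s_0(v)|\asymp|s_0(t)|$ for $|v-t|\lesssim h_n$. Thus $\delta\asymp H$ on the block. This gives the assertions about regular blocks.
\end{proof}

\begin{lemma}
\label{lemblock}
For each block there is a statistic $T_k\geq1$, depending only on the observations in $J_k$, with $\ex T_k^{1/2}\leq e^{Cc_k}$, such that $\psi_k(s)=\ex[\LL_{J_k}(s)/T_k]$ has the following properties.
\begin{enumerate}[(a)]
\item If the block is long, then $\psi_k\leq1$ and, for $y\geq0$,
\[
\ep_k[\psi_k1_{\{D_k>y\}}]\leq Ce^{-c(y^2\wedge N_k)}.
\]
\item If the block is short, then $\ep[\psi_k^2\mid\mathcal G]\leq\omega^{CN_k}$ and, for $y\geq\omega^2$,
\[
\ep_k[\psi_k1_{\{D_k>y\}}]\leq\omega^{CN_k}\big(y^{-cN_k}+e^{-cy^2}\big).
\]
\end{enumerate}
\end{lemma}

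\begin{proof}
We drop the index $k$ and write $a=a(|J|)$.

(a) Split $J$ into $2m$ intervals $\mathcal I$, each made up of at least $N/(4m)$ cells. Put
\[
\Delta=\frac1{a^2N^{3/2}}\max_{\mathcal I}\Big|\sum_{i:I_i\subset\mathcal I}(Z_i^2-\sigma_{0i}^2)\Big|,\qquad T=\exp\big(\vartheta(\Delta^2\wedge N)\big).
\]
Since $\sigma_{0i}^2\lesssim a^2N$, Bernstein's inequality gives $\mathbb P_{s_0}(\Delta>y)\leq Ce^{-cy^2}$ for $y\leq\sqrt N$. So $\ex T\leq C$ if $\vartheta>0$ is small. By Lemma \ref{lemgeo}(b), $\LL_J$ is a likelihood ratio, and hence $\psi(s)=\mathbb E_s[1/T]\leq1$.

Suppose that $D\geq C'(1+R)$ for a large constant $C'$. By symmetry we may assume that $D=\|s-s_0\|_J\leq D':=\|s+s_0\|_J$. Then
\[
\|s\|_J\leq D',\qquad\sqrt N\asymp\|s_0\|_J\leq D'\leq D+C\sqrt N.
\]
For real polynomials $P_1,P_2$ of degree less than $m$,
\[
\max_{\mathcal I}\Big|\int_{\mathcal I}P_1P_2\,d\lambda\Big|\geq c\,|J|\,a^2\|P_1\|_J\|P_2\|_J.
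\]
This follows by scaling and compactness, since a non-zero polynomial of degree at most $2m-2$ cannot have a zero inside each of $2m$ adjacent intervals. The functions $s\mp s_0$ are within $R+C\leq CD/C'$ of their Taylor polynomials in $\|\cdot\|_J$. Their product is $s^2-s_0^2$. So, for $C'$ large, there is an $\mathcal I$ with
\[
\Big|\sum_{i:I_i\subset\mathcal I}(\sigma_i^2(s)-\sigma_{0i}^2)\Big|\geq cNa^2DD'.
\]
We have $\sigma_i(s)\leq aD'$. By Bernstein's inequality under $\mathbb P_s$, the corresponding sum of the $Z_i^2$ deviates from its mean by more than half of this lower bound with probability at most $2\exp(-cND^2/D'^2)\leq2e^{-c(D^2\wedge N)}$. If it does not, then $\Delta\gtrsim DD'/\sqrt N\gtrsim D$. Thus $\psi(s)\leq Ce^{-c(D^2\wedge N)}$.

The remaining event $\{y<D<C'(1+R)\}$ has conditional prior probability at most $Ce^{-cy^2}$. This proves (a).

(b) Let $T$ be the product of $e^{\xi_i^2/2}$ over the cells of $J$ with $\sigma_{0i}\geq b$. Then $\ex T^{1/2}\leq2^{N/2}$. Since $\sigma_{0i}\lesssim a\sqrt N=bN^m$, we have
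\[
\psi(s)\leq\omega^{CN}\prod_{i:I_i\subset J}\frac b{\sigma_i(s)},
\]
and the first bound follows from \eqref{negmom}.

Suppose that $D>y\geq\omega^2$ and $R\leq\vartheta y$, with $\vartheta$ small. As $\|s_0\|_J\lesssim\omega$, the Taylor polynomial of $s$ has norm at least $y/4$. So $|s|\geq cya\geq cyb$ on a subinterval of length $c|J|$. Since $N\gtrsim\omega$, this subinterval contains at least $cN$ cells. Hence
\[
\psi(s)\leq\omega^{CN}y^{-cN}\prod_{i:I_i\subset J}\Big(1\vee\frac b{\sigma_i(s)}\Big),
\]
and \eqref{negmom} gives the first term in the second bound. The event $R>\vartheta y$ gives the other term, by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}
\label{lemden}
Let $J=[t_-,t_+]$ be a union of blocks of total cost $\Sigma_J$, and let $z\geq1$. Express jets at $t_-$ and $t_+$ in the units of the first and the last piece. Let $\pi$ be a probability measure that gives mass at least $e^{-z}$ to the $z$-close jets at $t_-$. Let $\chi\geq0$ have a finite integral of at least $1/2$ over the $z$-close jets at $t_+$. Let $\mathbb Q$ be the law of the prior process on $J$ started from $\pi$, weighted by $\chi$. Then, for every $y\geq0$, with $\mathbb P_{s_0}$-probability at least $1-e^{-y}$,
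\[
\int\LL_J\,d\mathbb Q\geq\exp\big(-C\Sigma_J-Cz^C(1+y)\big).
\]
\end{lemma}

\begin{proof}
Put $z_Q=z$ for the first and the last piece, and $z_Q=1$ for the others. Write $N_Q=n|Q|$. Let $\mathcal T$ be the set of paths such that
\begin{enumerate}[(1)]
\item the jets at $t_\pm$ are $z$-close, and the jet at every other endpoint of a piece is $1$-close in the units of the piece to its left;
\item $\|s-s_0\|_Q\leq Cz_Q$ for every piece $Q$;
\item $\sigma_i(s)\geq cb/\sqrt{N_Q}$ for every cell of every piece $Q$.
\end{enumerate}
In the units of $Q$, the transition of the jet over $Q$ is a fixed non-degenerate Gaussian kernel, centred at the Taylor extrapolation. Recall that $R_Q(s_0)\leq C$ and that adjacent pieces have comparable units. So between jets as in (1) the transition density is at least $ce^{-Cz_Q^2}$.

Given these jets, the paths on the pieces are independent. The path on $Q$ is the sum of a fixed centred Gaussian bridge and an interpolating polynomial that is within $Cz_Q$ of $s_0$ in $\|\cdot\|_Q$. So (2) holds on $Q$ with conditional probability at least $3/4$ for a suitable $C$. The same is true of (3) for a suitable $c$, by \eqref{negmom} and a union bound. There are at most $C\Sigma_J$ pieces, and therefore
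\[
\mathbb Q(\mathcal T)\geq\exp(-C\Sigma_J-Cz^2).
\]

Write $-\log\LL_Q(s)=e_Q(s)+\sum_{i:I_i\subset Q}\gamma_i(s)(\xi_i^2-1)$, where $e_Q$ and $\gamma_i$ do not depend on the data. We claim that on $\mathcal T$,
\begin{equation}
\label{kl}
e_Q\leq Cz_Q^C,\qquad\sum_{i:I_i\subset Q}\gamma_i^2\leq Cz_Q^C.
\end{equation}
By (2), $|\sigma_i(s)-\sigma_{0i}|\leq Cz_Qa(|Q|)$. Suppose first that $N_Q\geq C'z_Q^2$, with $C'$ large. Then Lemma \ref{lemgeo}(c) shows that $\sigma_{0i}\geq b$, and that $f_i=\sigma_{0i}^2/\sigma_i^2(s)-1$ satisfies $|f_i|\leq Cz_Q/\sqrt{N_Q}\leq1/2$. In this case $\gamma_i=f_i/2$ and $e_Q=\frac12\sum_i(f_i-\log(1+f_i))\leq\sum_if_i^2$, which gives \eqref{kl}. Suppose next that $N_Q<C'z_Q^2$. Then $a(|Q|)\leq Cz_Q^{2m-1}b$. By (2) and (3), both $\sigma_i(s)/(\sigma_{0i}\vee b)$ and $\sigma_{0i}/\sigma_i(s)$ are at most $Cz_Q^C$, and \eqref{kl} follows again.

Let $\bar\gamma_i$ be the average of $\gamma_i$ under the normalised restriction of $\mathbb Q$ to $\mathcal T$. By Jensen's inequality and \eqref{kl},
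\[
-\log\int\LL_J\,d\mathbb Q\leq C\Sigma_J+Cz^C+\sum_i\bar\gamma_i(\xi_i^2-1),
\]
with $\sum_i\bar\gamma_i^2\leq C\Sigma_J+Cz^C$ and $\max_i|\bar\gamma_i|\leq Cz^C$. By Bernstein's inequality, with probability at least $1-e^{-y}$ the last sum is at most
\[
C\Big(y\sum_i\bar\gamma_i^2\Big)^{1/2}+Cy\max_i|\bar\gamma_i|\leq C\Sigma_J+Cz^C(1+y).
\]
This proves the lemma.
\end{proof}

\end{document}
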